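# A Note on the Extension Complexity of the Core of 2-Matching Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sanità and Verberk described the core of a 2-matching game with $n$ players and $m$ edges by an extended formulation with $O(n^4m^2)$ constraints. We give one with $O(nm\log n)$ constraints, and show that this is worst-case optimal up to polylogarithmic factors in two settings. For arbitrary formulations it is optimal when $n\le m\le n^{1+c}$, for a small absolute constant $c>0$. In particular, some cores need a superquadratic number of inequalities. For formulations that are a single linear system in the allocation and the edge weights, it is optimal for all $m\ge n$.

## 1 Introduction

Let $G=(N,E)$ be a simple graph with $n$ vertices and $m$ edges, with weights $w\in\mathbb R^E_{\ge0}$ and capacities $b\in\{0,1,2\}^N$. A *$b$-matching* is a set of edges that meets each vertex $v$ at most $b_v$ times. The *2-matching game* on $(G,b,w)$ gives each coalition $S\subseteq N$ the maximum weight $\nu(S)$ of a $b$-matching in $G[S]$. Its *core* is
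$$\{p\in\mathbb R^N:\ p(N)=\nu(N),\ \ p(S)\ge\nu(S)\text{ for all }S\subseteq N\}.$$

For $b=1$ the core has one inequality per vertex and edge, as goes back to Shapley and Shubik [11]. Biró et al. [3] showed that core membership is co-NP-complete for capacity three, and proposed a polynomial separation algorithm for $b\le2$. Sanità and Verberk [9] corrected that algorithm. They also gave an extended formulation with $O(n^4m^2)$ constraints, by applying Barahona's linear program for cycles [2] to $O(n^4)$ auxiliary graphs. For recent work on other solution concepts of these games, see [1].

We ask how small such a formulation can be. Its *size* is its number of inequalities. A *uniform* formulation for $(G,b)$ is one linear system in variables $(p,w,y)$ with the following property: for every $w\ge0$, the core consists of the vectors $p$ with $p(N)=\nu(N)$ for which some $(p,w,y)$ solves the system. The construction in [9] is of this kind.

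**Our results.** The first result lowers the size.

**Theorem 1.** *If $G$ has no isolated vertex and $b\le2$, the core has a uniform extended formulation with $O(nm\log(2+m/n))$ variables and constraints.*

The second and main result shows that Theorem 1 cannot be improved by more than a polylogarithmic factor in a polynomial range of densities.

**Theorem 2.** *There are constants $c,C>0$ such that, for all large $n$ and all $n\le m\le n^{1+c}$, some 2-matching game with at most $n$ players and at most $m$ edges has a core all of whose extended formulations have size at least $nm/\log^Cn$. The graph is bipartite, with $b=2$ and $w=1$.*

So some $n$-player cores need $n^{2+c-o(1)}$ inequalities. The constant $c$ is small, and we have not optimized it. For $m>n^{1+c}$ we do not determine the worst case of arbitrary formulations, but we do so for uniform ones.

**Theorem 3.** *There is a constant $C$ such that, for all large $n$ and all $n\le m\le n^2$, some graph with at most $n$ vertices and at most $m$ edges, with $b=2$, has no uniform formulation of size less than $nm/\log^Cn$.*

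The closest earlier upper bound is the $O(n^3)$ formulation of Ventura and Eisenbrand [12] for the radial cones of the perfect matching polytope; see also [13]. Pelleriti and Pokutta [6] recently proved superquadratic lower bounds for the spanning tree polytope of $K_n$. These polyhedra have one coordinate per edge. The difficulty in Theorem 2 is that the core has only one coordinate per vertex.

The binary labels in Section 2 are a standard device, used for instance for isolating cuts [5]. The lower bounds use Yannakakis' covering argument [15] and the index gadget of Raz and McKenzie [7]; see [4] for lifting in extension complexity. Lemma 7 uses a variant of Wenger's graphs [14], and Lemma 8 is an encoding argument in the style of Razborov [8].

## 2 A Smaller Extended Formulation

One auxiliary graph suffices. Put $W_v=0$ if $b_v=2$, and $W_v=w(E)$ otherwise. Let $G^+$ arise from $G$ by joining a new vertex $o$ to every $v$ with $b_v\ge1$. Define the costs
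$$c_{uv}=\tfrac12(p_u+p_v)-w_{uv}+W_u+W_v\quad(uv\in E),\qquad c_{ov}=\tfrac12p_v-W_v .$$

**Lemma 1.** *A vector $p$ is in the core if and only if $p(N)=\nu(N)$, $p\ge0$, and $c(C)\ge0$ for every cycle $C$ of $G^+$.*

*Proof.* As observed in [3], the coalition inequalities amount to $p\ge0$ and $p(V(M))\ge w(M)$ for the paths and cycles $M$ that are $b$-matchings. For a cycle $C$ of $G^+$ and $M=C\cap E$,
$$c(C)=p(V(M))-w(M)+2\sum_{v:\ \deg_M(v)=2}W_v .$$
Every nonempty connected $b$-matching arises as such an $M$, and for it the last sum vanishes. If $M$ is not a $b$-matching, that sum is at least $w(E)$, so $p\ge 0$ implies $c(C)\ge0$. ∎

A *cut vector* of a graph is a vector $\chi^B-2\chi^f$, where $B$ is a cut and $f\in B$. Cut vectors are nonnegative on cycles, since a cycle meets a cut an even number of times. We need the following converse, which is the dual form of Seymour's description of the cycle cone.

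**Theorem 4 (Seymour [10]).** *A vector of edge costs is nonnegative on all cycles if and only if it is a nonnegative combination of cut vectors and unit vectors.*

For $u\in N$ of degree $d_u$ in $G$, label the edges of $G^+$ at $u$ by distinct binary strings of length $k_u=\lceil\log_2(d_u+2)\rceil$. For $1\le i\le k_u$, define a digraph $D_{u,i}$ as follows. An edge at $u$ is directed out of $u$ if bit $i$ of its label is 0, and into $u$ otherwise. Every other edge of $G^+$ gives two opposite arcs. Consider the system
$$\sum_{u\in N}y^u=c,\qquad \pi^{u,i}_{v'}-\pi^{u,i}_v\le y^u_{vv'}\quad\text{for all }u,i\text{ and all arcs }(v,v')\text{ of }D_{u,i}.\tag{1}$$

**Lemma 2.** *System (1) is feasible if and only if $c$ is nonnegative on all cycles of $G^+$.*

*Proof.* Let (1) hold, and fix $u$ and a cycle $C$. If $C$ contains $u$, its two labels at $u$ differ in some bit $i$. Otherwise take $i=1$. In both cases $C$ can be traversed as a directed cycle of $D_{u,i}$, so $y^u(C)\ge0$. Summing over $u$ gives $c(C)\ge0$.

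Conversely, the vectors $c$ for which (1) is feasible form a convex cone. It contains the unit vectors, by taking $\pi=0$. Let $c=\chi^{\delta(X)}-2\chi^f$, and let $u\in N$ be an end of $f$. Put $y^u=c$. The edge $f$ gives only one arc of $D_{u,i}$. Choose $\pi^{u,i}\in\{\chi^X,1-\chi^X\}$ so that it decreases along this arc, and set all other variables to zero. This solves (1), and Theorem 4 completes the proof. ∎

The core is therefore described by (1), $p\ge0$ and $p(N)=\nu(N)$. The costs are linear in $(p,w)$. There are $O(m\sum_uk_u)$ variables and constraints, and $\sum_uk_u=O(n\log(2+m/n))$ by concavity. This proves Theorem 1.

## 3 Covers and Random Cycles

This section contains what the two lower bounds have in common. We construct a random cycle and a cut vector that is positive on it. We will then show that no single inequality of a formulation is likely to certify this positivity.

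A cut vector $c$ *kills* a cycle $C$ if $c(C)=0$. A *cover* of a family of cut vectors is a list of subfamilies $\mathcal B_1,\dots,\mathcal B_R$ such that, whenever $c(C)>0$, some $\mathcal B_r$ contains $c$ and has no member that kills $C$.

**Lemma 3 ([15]).** *Let $\Pi$ be a polyhedron given by equations and $R$ inequalities. Suppose that there is a point $y^c\in\Pi$ for each $c$ in the family, and an affine function $\varphi_C$ with minimum 0 on $\Pi$ for each cycle $C$, such that $\varphi_C(y^c)$ is a positive multiple of $c(C)$. Then the family has a cover of size $R$.*

*Proof.* By LP duality, $\varphi_C$ is a nonnegative combination of the $R$ slacks on $\Pi$. Let $\mathcal B_r$ consist of the $c$ for which the $r$-th slack is positive at $y^c$. ∎

The next lemma lets us treat an arbitrary set of strings as if it fixed only a few bits. Let $I$ be a finite set and $X\subseteq(\{0,1\}^K)^I$. For a string $x$ and $\kappa\in[K]^I$, put $x^\kappa=(x_{s,\kappa(s)})_{s\in I}$. We call $T\subseteq I$ an *anchor* of $X$ at $(x,\kappa)$ if every string in $\{0,1\}^I$ that agrees with $x^\kappa$ on $T$ equals $(x')^\kappa$ for some $x'\in X$.

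**Lemma 4.** *Let $K\ge6\log_2(4|I|)$, and let $x$ and $\kappa$ be uniform and independent. The probability that $x\in X$ and $X$ has no anchor of size at most $t$ is at most $2^{1-t}$.*

*Proof.* Let $I=\{1,\dots,|I|\}$ and $x\in X$. Starting from $X_0=X$, we define sets $X_s$ of suffixes with $x_{>s}\in X_s$. The *fibre* of a suffix $z$ is $\{y\in\{0,1\}^K:(y,z)\in X_{s-1}\}$. Let $\Phi_s$ be the fibre of $x_{>s}$, and let $C_s$ be the set of coordinates that are constant on $\Phi_s$.

- If $\kappa(s)\notin C_s$, write $\omega_s=*$. Let $X_s$ consist of the suffixes whose fibre takes both values in coordinate $\kappa(s)$.
- Otherwise write $\omega_s=x_{s,\kappa(s)}$. Let $X_s$ consist of the suffixes whose fibre takes this value in coordinate $\kappa(s)$.

Choosing the blocks of $x'$ from last to first shows that $T=\{s:\omega_s\ne*\}$ is an anchor. Suppose that $T$ has a $t$-th element $\tau$, and put $Z=\sum_{s\le\tau}|C_s|$.

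First fix $x$. Given the earlier entries of $\kappa$, we have $s\in T$ with probability $|C_s|/K$. Hence $4^{|T\cap[s]|}\exp(-3\sum_{s'\le s}|C_{s'}|/K)$ is a supermartingale. So the probability that $\tau$ exists and $Z\le tK/6$ is at most $4^{-t}e^{t/2}\le2^{-t}$.

Now fix $\kappa$ and the word $\omega_1\cdots\omega_\tau$, for which there are at most $(2|I|)^t$ choices. Then $\Phi_s$ depends only on $x_{>s}$, and it has density at most $2^{-|C_s|}$. Averaging over $x_1,x_2,\dots$ in turn gives
$$\mathbb E\prod_{s\le\tau}\mathbf 1[x_s\in\Phi_s]\,2^{|C_s|}\le1 .$$
So the probability that $\tau$ exists and $Z>tK/6$ is at most $(2|I|)^t2^{-tK/6}\le2^{-t}$. ∎

**The network.** Let $\ell$ be large, and put $q=2^\ell$, $t=6\ell$ and $K=7\ell$. Let $D$ be a power of two with $48\ell^2\le D\le q$. The notation $\tilde O$ hides a factor $\ell^{O(1)}$.

A *node* is an element of $\mathbb F_2^\ell$. A *step* deletes the first $\log_2D$ bits of a node and appends as many new ones. A random walk appends uniform bits, so its nodes are windows of a random string; backward walks are symmetric. This gives the following facts.

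- In a walk from a uniform node, all nodes are uniform, and parts at distance at least $\ell$ are independent.
- Two distinct positions of such a walk take given values with probability at most $1/(qD)$.
- Given both ends of a walk with $2\ell$ steps, each half is a random walk from its end. Each interior node takes a given value with probability at most $1/D$.

Give each node $\ell^3$ *sites*, one of which is its *base site*. The graph $H_0$ has $2K$ disjoint edges $(s,k,\beta)$ for each site $s$, where $k\in[K]$ and $\beta\in\{0,1\}$. We call them *links*, and call the ends of a link its *tail* and *head*. If the nodes of two distinct sites are one step apart, we join all link ends of one site to all link ends of the other. So $H_0$ has $\tilde O(q)$ vertices and $\tilde O(qD)$ edges.

Let $x$ assign $K$ bits to each site, and let $f$ be a link at a base site. Give the tail of $f$ *side* 0 and its head side 1. Give both ends of every other link $(s,k,\beta)$ the side $x_{s,k}\oplus\beta$. With $B$ the cut between the sides, put $c(x,f)=\chi^B-2\chi^f$.

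Suppose these vectors have a cover of size $R\le q^3$. By Lemma 4 and a union bound, we can fix $(x,\kappa)$ so that every set $\{x':c(x',f)\in\mathcal B_r\}$ that contains $x$ has an anchor of size at most $t$.

At each site $s$, we call $(s,\kappa(s),\beta)$ the *selected link of side* $x_{s,\kappa(s)}\oplus\beta$. Let $f_j$ be the selected link of side 1 at the base site of node $j$. For a given $r$, put
$$J=\{j:c(x,f_j)\in\mathcal B_r\}.$$
For $j\in J$, let $T_j$ be the set of nodes of the sites in a fixed anchor for $f_j$, so that $|T_j|\le t$.

**The cycle.** Let $2\ell\le L\le q^{1/10}$. The *short part* is a random walk $(v_i)$ from a uniform node, on the positions $-7\ell\le i\le2L+9\ell$. The positions in $[-5\ell,2L+5\ell]$ are *inner*, and the others form the *buffers*. Put $i_0=2L+7\ell$ and $j_0=v_{i_0}$. The positions $0$, $L$ and $2L$ are the *switches*. Each position has a *value*:

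| position | $i<0$ | $0\le i<L$ | $L\le i<2L$ | $2L\le i<i_0$ | $i\ge i_0$ |
|---|---|---|---|---|---|
| value | 1 | 0 | 1 | 0 | 1 |

Let $F$ be a set of at most $q^{1/10}$ nodes, determined by the inner part. A node is *blocked* if the forward or the backward random walk of $\ell$ steps from it, including its start, meets $F$ with probability more than $1/8$. By Markov's inequality, at most $16(\ell+1)|F|$ nodes are blocked.

If both ends of the short part are unblocked, we extend it by two *far walks*, backward from the left end and forward from the right end. They receive $\lfloor q/\ell^2\rfloor$ *blocks* each, alternately. A block is a random walk of $2\ell$ steps, conditioned to avoid $F$ and to end at an unblocked node. This condition has probability at least $1/2$. Consequently, given the inner part and $j_0$, each far position takes a given value with probability at most $4/q$.

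The two final nodes are unblocked, so we can join them by a walk of $2\ell$ steps that avoids $F$. All the new positions have value 1.

The outcome is *good* if:

- $j_0$ and the ends of the short part are unblocked;
- no node occurs at two short positions at distance at least $\ell$;
- every node occurs fewer than $\ell^3$ times in total.

This has probability $1-o(1)$. For the last condition, a block contains a given node with probability at most $8\ell/q$, given the walk before the preceding block. So among the blocks of one parity on one side, $2\ell$ contain that node with probability at most $q^{-2}$.

In a good outcome we turn the closed walk into a cycle $C$. The *base positions* are $i_0$ and every block end whose node differs from $j_0$ and from all earlier block ends. They use their base sites, with the tail facing position 0. All other positions use distinct non-base sites. Each position uses the selected link whose side is its value.

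Then $c(x,f_{j_0})$ equals 2 on $C$. We say that $r$ *covers* the outcome if the outcome is good, $\mathcal B_r$ contains this vector, and no member of $\mathcal B_r$ kills $C$. Every good outcome is covered by some $r$.

**Marks.** A set $T$ of nodes *marks* each link of $C$ whose node is in $T$ with its value. The marks of $j\in J$ are those of $T_j$. They are *monotone* if they form a monotone sequence along the short part.

Assign a side to each link of $C$ other than $f_j$, respecting the marks of $j$. By the definition of an anchor, some $c(x',f_j)\in\mathcal B_r$ has these sides on $C$. This vector kills $C$ in two situations: if $f_j\notin C$ and all sides are equal, and if $f_j\in C$ and exactly one other edge of $C$ changes side.

**Lemma 5.** *If $r$ covers, then $j_0\in J$, and $j_0$ has a 0-mark followed by a 1-mark in the short part before position $i_0$.*

*Proof.* Otherwise its marks before $i_0$ read $1\cdots10\cdots0$. Assign side 0 from the first 0-mark to the tail of $f_{j_0}$, and side 1 elsewhere. This kills $C$. ∎

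**Lemma 6.** *Condition on the inner part and on $j_0$. Let $Y\subseteq J$ be a nonempty set determined by them, and let $0<\eta\le1$. The probability that $r$ covers, and that at least $\eta|Y|$ members of $Y$ are unblocked and have monotone marks, is $\tilde O(1/(\eta^2|Y|))$.*

*Proof.* By symmetry, and halving $\eta$, assume that these members have nondecreasing marks. Suppose one of them, $j$, occurs at a base position of the left walk before that walk meets $T_j$. Assigning side 0 from the tail of $f_j$ to the last 0-mark, and side 1 elsewhere, then kills $C$.

Consider the first $k=\lceil4\ell q/(\eta|Y|)\rceil$ blocks of each walk. If there are fewer blocks, or if $\eta|Y|<4$, the claimed bound is trivial. Call $j$ *spoiled* once a far walk has met $T_j\cup\{j\}$. The expected number of spoiled members of $Y$ is $O(\ell k\,t|Y|/q)=\tilde O(1/\eta)$. So the probability that more than $\eta|Y|/4$ are spoiled is $\tilde O(1/(\eta^2|Y|))$.

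Otherwise, before each left block, at least $\eta|Y|/2$ of our members are unspoiled and differ from $j_0$. An unconditioned block ends at a given one, $j$, with probability $1/q$. Given this, it meets $F$ with probability at most $1/4$, and its interior meets $T_j$ with probability at most $2\ell t/D\le1/4$. The conditioning only increases the probability of this favourable event. So each block yields a killing vector with probability at least $\eta|Y|/(4q)$. All $k$ blocks fail with probability at most $e^{-\ell}\le1/|Y|$. ∎

## 4 Uniform Formulations

Take $L=2\ell$ and $F=\emptyset$. We claim that each $r$ covers with probability $\tilde O(1/(q^2D))$.

The event of Lemma 5 requires that $j_0\in J$ and that $T_{j_0}$ contains the nodes of two distinct positions in $[0,2L)$. These positions are independent of $j_0$, so the event has probability $\tilde O(|J|/(q^2D))$. By Lemma 6, the claim holds for the outcomes in which half of $J$ has monotone marks.

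Marks that are not monotone include three marks with alternating values, the outer two more than $2\ell$ positions apart. One of the two gaps is at least $\ell$, so a fixed $j$ has such marks with probability $\tilde O(1/(q^2D))$. By Markov's inequality, the same bound holds for the event that half of $J$ has them. This proves the claim. Hence every cover has size at least $q^2D/\ell^{O(1)}$.

Let $G$ arise from $H_0$ by attaching a 4-cycle with three new vertices to each vertex, and let $b=2$. These 4-cycles form the only 2-factor of $G$. Given a uniform formulation, obtain $\Pi$ by fixing $p=1$, and $w=1$ on the new edges.

For a cut vector $c$, take $w=1-c$ on $H_0$. Every cycle or path then has weight at most its number of vertices. So $p=1$ is in the core, which gives a point $y^c\in\Pi$. Likewise $\Pi$ contains a point with $w=1$.

Put $\varphi_C=|C|-w(C)$. For $w$ near 1 we have $\nu(N)=|N|$, so $\varphi_C\ge0$ at all points of $\Pi$ with such $w$. Since $\varphi_C$ vanishes at $w=1$, convexity gives $\varphi_C\ge0$ on all of $\Pi$. Thus Lemma 3 applies.

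Finally, choose $q=n/\log^{O(1)}n$, and $D$ of order $\min\{q,\ell^2m/n\}$, so that $G$ has at most $n$ vertices and $m$ edges. This proves Theorem 3.

## 5 Arbitrary Formulations

Now the weights are fixed, and the cut vectors must be expressed through the allocation. Subdividing an edge makes its cost a free variable, but uses a player. We therefore keep the network sparse, and let the cycle change sides inside dense gadgets whose cuts need only vertex weights.

**Lemma 7.** *For every odd prime $\Delta$ there are a bipartite graph with classes $U,V$ and edge set $A$, where $|V|\le|U|=\Delta^4$ and $\Delta^5/2\le|A|\le\Delta^5$, and vertex sets $S_a$ for $a\in A$, such that:*

1. *$a\in\delta(S_a)$, and all neighbours of $S_a\cap V$ lie in $S_a$;*
2. *if $a\ne a'$, then $a'\notin\delta(S_a)$ or $a\notin\delta(S_{a'})$.*

*Proof.* Let $V$ be the set of points of $\mathbb F_\Delta^4$ whose first coordinate, the *height*, lies in $\{0,\dots,(\Delta-1)/2\}$. Let $U$ be the set of lines with a direction of the form $(1,\theta,\theta^2,\theta^3)$. The edges are the incidences. Any set of at most four directions is linearly independent.

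For $a=(\lambda,\xi)$, the *first points* are the points of $V$ on $\lambda$ that are lower than $\xi$. The *second points* are the points of $V$ reached from a first point by going up along a line other than $\lambda$. Let $S_a$ consist of $\lambda$, these points, and all lines through these points. Then (1) holds.

Suppose that $a$ and $a'=(\lambda',\xi')$ violate (2). Then $\lambda\ne\lambda'$, since otherwise the lower of $\xi,\xi'$ lies in the other edge's set. Hence $\lambda'$ contains a first or second point of $a$, and vice versa.

Suppose the two lines meet in $\zeta$. If $\lambda'$ contains a second point of $a$, independence forces the upward step to follow $\lambda'$ from $\zeta$. So in either case $\zeta$ is a first point of $a$, and by symmetry of $a'$. Then $\xi'$ is a second point of $a$, a contradiction.

If the lines are disjoint, there is an upward step from each to the other. The directions $d_1,d_2$ of these steps differ from those of $\lambda$ and $\lambda'$. The resulting quadrilateral puts $h_1d_1+h_2d_2$ in the span of the directions of $\lambda$ and $\lambda'$, with $1\le h_1,h_2\le(\Delta-1)/2$. This contradicts independence. ∎

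We will also use base positions of value 0, whereas $J$ refers to links of side 1. The next lemma passes from one side to the other.

A *term* is an assignment of bits to at most $t$ sites. For each base site $s$ and each $\beta\in\{0,1\}$, fix a family of terms that do not involve $s$. For a string $z$ with one bit per site, call $(s,\beta)$ *active* if $z$ satisfies one of its terms. Let $N_\alpha$ be the number of $s$ for which $(s,z_s\oplus\alpha)$ is active.

**Lemma 8.** *Let $k=\ell^2$. For uniform $z$, we have $N_1\le16k(N_0+kt)$ except with probability at most $2q\,4^{-k}$.*

*Proof.* Fix $M\ge kt$, and call $z$ *bad* if $N_0\le M$ and $N_1\ge16kM$. It suffices to show that this has probability at most $2\cdot4^{-k}$, and to sum over $M\le q$.

For bad $z$, fix $16kM$ sites counted by $N_1$, with one satisfied term each. Among $k$ independent choices of these sites, with probability at least $1/2$ all are distinct and none occurs in the term of another. This gives at least $(16M)^k/2$ such $k$-sets $Y$. Let $z'$ be $z$ flipped on $Y$.

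We recover $Y$ from $z'$ one element at a time. Given $Y_0\subsetneq Y$, let $B$ be the set of base sites $s\notin Y_0$ for which $(s,z'_s)$ has a term that is satisfied by $z'$ and avoids $Y_0$. Fix one such term for each. Note that $B\supseteq Y\setminus Y_0$.

If $|B|\le4M$, the next element is one of at most $4M$ sites. Otherwise, observe that at most $M+k\le2M$ members of $B$ lie in $Y$ or have their term avoiding $Y$. So some element of $Y\setminus Y_0$ occurs in at least $|B|/(2k)$ of the terms, and at most $2kt\le4M$ sites do so.

Thus each $z'$ arises from at most $(4M)^k$ pairs $(z,Y)$. Double counting gives the bound. ∎

**Adding the gadgets.** Let $D=\Theta(\ell^2)$ and $L=16\ell\Delta^{69}$, and let $g$ be the least power of two with $g\ge\Delta^4$. We write "poly" for $(\Delta\ell)^{O(1)}$, and assume $\Delta\le q^{c'}$ for a sufficiently small constant $c'$. A probability of at most $\mathrm{poly}/q^3$ is *negligible*.

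Let $\Gamma$ be the group of nodes supported on the first $\log_2 g$ bits. Name the vertices of $U$ by distinct elements of $\Gamma$, and likewise those of $V$. For each coset $\gamma+\Gamma$ and each of the three switches, add the following to $H_0$:

- two sites $s,s'$, which have no links and are assigned to the node $\gamma$;
- a copy of the graph of Lemma 7 for each $(k,\beta,k',\beta')$, in which a vertex named $h$ is joined to all link ends at the node $\gamma+h$.

Call the result $H$. It has $\tilde O(q)$ vertices, $\tilde O(q\Delta)$ *gadget edges* inside the copies, and $\tilde O(q)$ other edges.

For $\sigma\in A^3$, define $c(x,\sigma,f)$ as before, with the following sides in a copy for the $i$-th switch. The vertices of $S_{\sigma_i}$ get side $x_{s,k}\oplus\beta$, and the others get side $x_{s',k'}\oplus\beta'$.

Suppose these vectors have a cover of size $R\le q^2\Delta$. Lemma 4 now gives sets $J(\sigma)$ and $T_{j,\sigma}$ for each $r$. Put $J=\bigcup_\sigma J(\sigma)$. For each $j\in J$, fix one $\sigma$ with $j\in J(\sigma)$, and let $T_j$ and the marks of $j$ refer to this $\sigma$.

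**The modified cycle.** Choose $e\in A^3$ uniformly. At the $i$-th switch $s$, the cycle passes through a link, the gadget edge $e_i$ from $U$ to $V$, and a second link. The two links have the old and the new value, respectively. We use the copy for the coset $v_s+\Gamma$ with the indices selected by $\kappa$, in which $S_{\sigma_i}$ has the old value and the rest has the new value.

The nodes of these two links differ from $v_s$ by offsets in $\Gamma$. On each side we carry the offset along the walk. For $2\ell$ steps we rotate it cyclically by $\log_2D$ bits per step, and during $\ell$ further steps we shift it out, filling with zeros. Adding these offsets to the $v_i$ again gives a walk. This construction has two properties.

- Whatever $e$ is, the nodes at position $i$ lie in a coset $X_i=v_i+\Gamma_i$. Here $\Gamma_i$ is a fixed group of order at most $g$, which is trivial at distance more than $3\ell$ from the switches. So $\sum_i|\Gamma_i|=O(L)$.
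- Given $(v_i)$, different vertices of $U$, or of $V$, lead to different nodes at each position within $2\ell$ of the switch.

A set $T$ *hits* position $i$ if it meets $X_i$. For a fixed $T$ this has probability at most $|T||\Gamma_i|/q$, and hits at distance at least $\ell$ are independent. Hence a fixed set of poly size has three hits at pairwise distance at least $\ell$ with negligible probability.

We add four *stretches* of base positions, each of length $L/4$. Two run from position $L/2$ towards the switches 0 and $L$. The other two run from position $3L/2$ towards the switches $L$ and $2L$. In each stretch, every $2\ell$-th position after the start, except the last, is a base position. If the stretch has value $\alpha$, the end of the link that faces its switch is the tail for $\alpha=0$ and the head for $\alpha=1$.

The vector to be covered is $c(x,e,f_{j_0})$, which equals 2 on $C$. Marks now depend on $\sigma$. If $T$ hits a switch, it also marks both ends of the gadget edge there with their sides under $(x,\sigma)$. An unmarked gadget edge can be given either side, on both ends together. With this convention, Lemma 5 holds for every $\sigma$ with $j_0\in J(\sigma)$. Lemma 6 holds with $e$ added to the conditioning, for any fixed choice of $\sigma$ for each member of $Y$. The proofs are unchanged.

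We say that $(\sigma,T)$ is *split* at a switch if both values occur among its marks within distance $2\ell$ of that switch.

**Lemma 9.** *Fix $(v_i)$, a set $\Sigma\subseteq A^3$, and sets $T_\sigma$ of size at most $t$ for $\sigma\in\Sigma$. Only $\tilde O(1)$ values of $e_i$ are such that $e_i=\sigma_i$ for some $\sigma\in\Sigma$ and every $(\sigma,T_\sigma)$ is split at the $i$-th switch.*

*Proof.* Let $Y$ be the set of these values. For each $a\in Y$ fix $\sigma\in\Sigma$ with $\sigma_i=a$. Say that $a$ *closes* a gadget vertex if $T_\sigma$ contains one of the nodes to which that vertex leads within distance $2\ell$. Each $a$ closes at most $\tau=t(2\ell+1)$ vertices in each class.

Let $a'=(\lambda',\xi')\in Y$. Since $(\sigma,T_\sigma)$ is split when $e_i=a'$, either $\lambda'\in S_a$ or $a$ closes $\lambda'$. Likewise, either $\xi'\notin S_a$ or $a$ closes $\xi'$. By Lemma 7, of any two edges of $Y$, one closes an end of the other. If the two edges share an end, the closed end can be taken to be the unshared one.

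Hence at most $2\tau+1$ edges of $Y$ share a vertex. Counting pairs then gives $|Y|\le4\tau(2\tau+1)+1$. ∎

**The set $F$.** Call $r$ *wide* if, for at least a tenth of the $j\in J$, the set $T_j$ hits two inner positions at distance at least $\ell$. By Markov's inequality this has probability $\mathrm{poly}/q^2$, so the expected number of wide indices is poly.

Let $F$ consist of the nodes $j$ at the base positions of the stretches, together with their sets $T_{j,\sigma}$ for all wide $r$ and all $\sigma$. This set does not depend on $e$. We add to the definition of a good outcome that at most $\Lambda$ nodes are blocked. For a suitable $\Lambda=\mathrm{poly}$ with $\Lambda\ge\ell^6$, this holds with probability at least $9/10$.

**Fitting sets.** Consider a stretch of value $\alpha$ and a position $i$ in it. We say that $T$ *fits at* $i$, for $\sigma$, if all its $\alpha$-marks in the short part lie between the switch of the stretch, inclusive, and $i$, exclusive. A node $j\in J(\sigma)$ *fits the stretch* if $T_{j,\sigma}$ fits at the position of the stretch nearest to its switch.

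Fix $r$, $\sigma$ and a position $i$ in a stretch of value 0. We apply Lemma 8 to $z=x^\kappa$. The terms of $(s,\beta)$ are those with the following two properties:

- their nodes fit at $i$;
- every extension to the sites other than $s$ is realized by some $c(x',\sigma,(s,\kappa(s),\beta))\in\mathcal B_r$.

These families depend on $\kappa$, $(v_i)$ and $e$, but not on $x$. We may therefore choose $(x,\kappa)$ so that, in addition, the following holds with probability $1-o(1)$ over $(v_i)$ and $e$. For all such $r$, $\sigma$ and $i$,
$$N_1\ge\Lambda\quad\Longrightarrow\quad N_0\ge N_1/(32\ell^2).\tag{2}$$
We add (2) to the definition of a good outcome. Outcomes are good with probability at least $1/2$.

**Lemma 10.** *Fix $r$, $\sigma$, a stretch, and $M\ge\Lambda$. Condition on $e$ and on the walk outside the stretch, including the start of the stretch. The probability that $r$ is wide and covers, and that at least $M$ members of $J(\sigma)$ fit the stretch, is at most $\exp(-\Omega(ML/(\ell^3q)))$.*

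*Proof.* Reveal the stretch in blocks of $2\ell$ steps, towards its switch. Whether a set fits at the start $i$ of a block is known before that block is revealed. On the event in question, at least $M$ of the sets $T_{j,\sigma}$ fit at $i$.

If the value is $\alpha=1$, call these nodes $j$ *eligible*, with their sets $T_{j,\sigma}$. If $\alpha=0$, their anchors give terms, so $N_1\ge M$. Then call the nodes counted by $N_0$ eligible, each with the nodes of one satisfied term. By (2), there are at least $M/(32\ell^2)$ eligible nodes in either case.

With probability at least $M/(64\ell^2q)$, the block ends at an eligible node and its interior avoids the set of that node. Suppose this happens. Assign side $\alpha$ from this base link to the switch, and side $1-\alpha$ elsewhere; a marked gadget edge keeps its sides.

This respects the marks in the short part. Marks outside the short part have value 1, so they are respected if $\alpha=0$. If $\alpha=1$ there are none, because $r$ is wide and so $T_{j,\sigma}\subseteq F$. Hence a member of $\mathcal B_r$ kills $C$. There are $\Omega(L/\ell)$ blocks, and the bound follows. ∎

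**Lemma 11.** *Each $r$ covers with probability $\tilde O(1/(q^2\Delta))$.*

*Proof.* Suppose that $r$ covers. Then $j_0\in J(e)$, and Lemma 5 implies one of two events:

- $\mathcal E_1$: for every $\sigma$ with $j_0\in J(\sigma)$, the pair $(\sigma,T_{j_0,\sigma})$ is split at the middle switch;
- $\mathcal E_2$: some $T_{j_0,\sigma}$ hits two positions of $[0,2L]$ at distance at least $\ell$.

We include $j_0\in J(e)$ in both events. By Lemma 9, $\mathcal E_1$ has probability $\tilde O(1/|A|)$ given $(v_i)$. It also requires that $T_{j_0}$ hits near the middle switch, which has probability $\tilde O(g/q)$. Since $|A|\ge g\Delta/4$, and $\mathcal E_2$ has probability $\mathrm{poly}/q^2$, we get
$$\Pr[\mathcal E_1\cup\mathcal E_2\mid\text{buffers}]=\tilde O(1/(q\Delta)).\tag{3}$$
We bound four cases in turn, each under the assumption that the earlier ones fail.

*Case 1: for a tenth of the $j\in J$, the set $T_j$ hits the buffers.* This has probability $\tilde O(1/q)$ by Markov's inequality. Now apply (3).

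*Case 2: a tenth of the $j\in J$ are unblocked and have monotone marks.* We have $j_0\in J$ with probability $|J|/q$. Multiply this by (3) and by the bound $\tilde O(1/|J|)$ of Lemma 6.

*Case 3: half of $J$ is blocked.* Then $|J|\le2\Lambda$, so $W=J\cup\bigcup_{j,\sigma}T_{j,\sigma}$ has poly size. Call a position *near* if it is at distance less than $\ell$ from the inner part. It is negligible that $j_0\in J$ and $W$ hits two near positions at distance at least $\ell$. So we may assume that $\mathcal E_1$ holds and that all near hits of $W$ are within $3\ell$ of the middle switch.

In particular, no blocked $j\in J$ occurs at a base position. Each such $j$ has a 0-mark, since otherwise assigning side 1 everywhere kills $C$. As Case 1 fails, at least $2/5$ of the sets $T_j$ hit within $3\ell$ of the middle switch. This event depends only on the inner part, and has probability $\tilde O(g/q)$.

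Condition on the inner part, and let $Y$ be the set of unblocked members of $J$. Then $j_0\in Y$. With probability $\tilde O(1/q)$, half of the sets $T_j$ with $j\in Y$ hit a position that is not near. Otherwise half of $Y$ has monotone marks, and Lemma 6 gives the factor $(|Y|/q)\cdot\tilde O(1/|Y|)$. In both alternatives, $\mathcal E_1$ contributes a further factor $\tilde O(1/|A|)$ through the choice of $e$. The product is $\tilde O(g/(q^2|A|))$, as required.

If $r$ is not wide and Cases 1 and 3 fail, then at least $3/10$ of the $j\in J$ are unblocked and have all their hits in an inner interval of length less than $\ell$. Their marks are monotone, so Case 2 holds. Only the following case remains.

*Case 4: $r$ is wide.* Fix a power of two $\mu$, and put $\Sigma=\{\sigma:\mu\le|J(\sigma)|<2\mu\}$. There are at most $\ell+1$ choices of $\mu$, so it suffices to treat $e\in\Sigma$. Given $e$ and the positions at distance at least $\ell$ from $i_0$, we have $j_0\in J(e)$ with probability less than $2\mu/q$.

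Put $\eta=1/(100|A|^3)$. Recall that wideness has probability $\mathrm{poly}/q^2$. If $\eta\mu<2\Lambda$, the whole case is therefore negligible. Otherwise, by Lemma 6, it is negligible that $r$ covers while an $\eta$-fraction of some $J(\sigma)$, $\sigma\in\Sigma$, has monotone marks. We discard these outcomes.

Fix $\sigma^*\in\Sigma$. Independently choose uniform samples $j^*\in J$ and $j_\sigma\in J(\sigma)$ for $\sigma\in\Sigma$. For each remaining outcome, the following all hold with probability at least $1/20$:

- $T_{j^*}$ hits two inner positions $i_1,i_2$ at distance at least $\ell$;
- no $j_\sigma$ has monotone marks for $\sigma$;
- if $j_\sigma$ fits a stretch, then at least $\eta\mu$ members of $J(\sigma)$ do, and at least $\mu/100$ do when $\sigma=\sigma^*$.

It therefore suffices to fix the samples and bound the probability of covering together with these properties. Write $T_\sigma=T_{j_\sigma,\sigma}$ and $W=T_{j^*}\cup\bigcup_\sigma T_\sigma$. Then $|W|=\tilde O(\Delta^{15})$. Up to a negligible event, all hits of $W$ lie in the intervals $I_1,I_2$ of positions at distance less than $\ell$ from $i_1,i_2$. These intervals end more than $\ell$ positions before $i_0$.

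Each $T_\sigma$ has three marks with alternating values, and two consecutive ones lie in the same interval. So $(\sigma,T_\sigma)$ is split at a switch in that interval. Suppose it is not also split at a second switch, lying in the other interval. Then its marks in the other interval have a single value, and they lie at or beyond the next switch. It follows that $j_\sigma$ fits the stretch that approaches the first switch from that direction. There are three possibilities.

(a) *The intervals contain two different switches, and every $(\sigma,T_\sigma)$ is split at both.* The set $T_{\sigma^*}$ hits near both switches with probability $\tilde O(g^2/q^2)$. Lemma 9 contributes the factor $\tilde O(1/|A|^2)$. The product is $\tilde O(1/(q^2\Delta^2))$.

(b) *The intervals contain two different switches, and some $j_\sigma$ fits a stretch.* The set $W$ hits near two switches with probability $\tilde O(\Delta^{30}g^2/q^2)$. Taking a union bound over $\sigma$ and the stretch in Lemma 10, the total is
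$$\tilde O\Big(\frac{\Delta^{45}g^2}{q^2}\Big)\cdot\frac{\mu}{q}\exp\Big(-\Omega\Big(\frac{\eta\mu L}{\ell^3q}\Big)\Big)=\tilde O\Big(\frac{\Delta^{45}g^2}{q^2\eta L}\Big)=\tilde O\Big(\frac1{q^2\Delta}\Big).$$

(c) *The intervals contain only one switch.* Then every $(\sigma,T_\sigma)$ is split there, and $j_{\sigma^*}$ fits a stretch. The set $T_{\sigma^*}$ hits near this switch, and also hits a position at or beyond the next switch. These two hits, Lemma 9, and the condition $j_0\in J(e)$ involve only $e$ and the walk outside that stretch. With Lemma 10, the total is
$$\tilde O\Big(\frac gq\cdot\frac Lq\cdot\frac1{|A|}\Big)\cdot\frac\mu q\exp\Big(-\Omega\Big(\frac{\mu L}{\ell^3q}\Big)\Big)=\tilde O\Big(\frac1{q^2\Delta}\Big).$$

This completes the proof. ∎

Every good outcome is covered. So every cover of the vectors $c(x,\sigma,f)$ has size at least $q^2\Delta/\ell^{O(1)}$.

**The game.** Subdivide each edge of $H$ that is not a gadget edge once or twice, so that the graph becomes bipartite. Then attach a 4-cycle with three new vertices to every vertex. Call the result $G$, and put $b=2$ and $w=1$. The 4-cycles form a 2-factor, so $\nu(N)=|N|$, and $p=1$ is in the core.

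Fix $c=c(x,\sigma,f)$. In a gadget copy for the $i$-th switch whose two parts have different sides, put $z=1$ on $S_{\sigma_i}\cap U$ and $z=-1$ on $S_{\sigma_i}\cap V$. Put $z=0$ on all other vertices of $H$. By Lemma 7(1), $c_{uv}=z_u+z_v$ on every gadget edge.

Define $y\in\mathbb R^N$ as follows:

- put $y_v=2z_v$ on the vertices of $H$;
- put $c_{uv}-z_u-z_v$ on one subdividing vertex of each subdivided edge $uv$;
- on one new vertex of each attached 4-cycle, put minus the value of the vertex to which the cycle is attached;
- put 0 elsewhere.

Then $y$ sums to zero on every attached 4-cycle, and to $c(C)\ge0$ on the subdivision $C'$ of every cycle $C$ of $H$. These are all the cycles of $G$. Paths have slack 1 at $p=1$. Hence $p=1+\varepsilon y$ is in the core for small $\varepsilon>0$.

Given any extended formulation of the core, Lemma 3 now applies to lifts of these allocations, with $\varphi_C=p(V(C'))-|C'|$. So the formulation has size at least $q^2\Delta/\ell^{O(1)}$.

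The graph $G$ has $\tilde O(q)$ vertices and $\tilde O(q\Delta)$ edges. Given $n\le m\le n^{1+c}$ with $c=c'/2$, choose an odd prime $\Delta=\Theta(m/n)$. Choose $q=n/\log^{O(1)}n$ so that $G$ has at most $n$ vertices and $m$ edges. This proves Theorem 2.
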